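# The Cost of Minimizing Lifetime Ruin at Every Ruin Level with One Strategy

Claude

*Autonomous unpublished manuscript*

**Abstract:** An individual consumes at a constant rate and invests without constraints in a Black–Scholes market that is independent of her time of death. Bayraktar and Young (2009) showed that, for an exponential lifetime, one strategy minimizes the probability of lifetime ruin at *every* ruin level. We ask how far this extends to other lifetimes. The *depth* of a ruin level is the time needed to reach it with only riskless investment. We seek one strategy whose probability of passing depth $g(s)$ is at most the minimum probability of passing depth $s$.

For large depths, the best slope of $g$, in the worst case over lifetimes, is an explicit constant $\alpha\in(1,2)$. We construct a lifetime for which every smaller slope fails by an exponentially large factor. We also construct one strategy that achieves $g(s)=\alpha s+\kappa s^{1/3}+O(\ln s)$ for all lifetimes at once. The explicit constant $\kappa$ is optimal even among strategies that need only serve all exponential lifetimes. When small depths are included, the best slope is exactly 2 for an unknown exponential lifetime, and it lies between 2 and 4 for the worst known lifetime.

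## 1. Introduction

A retiree who wants to avoid outliving her wealth must first say what counts as ruin. She might mean exhausting her savings, falling below a reserve, or reaching a credit limit. She might also care about how far her wealth falls. Investment advice is much more useful if it does not depend on these choices.

For an exponential lifetime, it does not. Young (2004) found the strategy that minimizes the probability of lifetime ruin, and that strategy does not involve the ruin level. Bayraktar and Young (2009, Theorems 3.2 and 3.3) proved that it also minimizes expected lifetime shortfall. They represented the minimum expected penalty on lifetime minimum wealth as an integral of minimum ruin probabilities. Bayraktar and Young (2007, Theorem 2.5) treated general monotone penalties and wealth-dependent consumption. All of these results assume a known, constant hazard rate, as does the later work on other criteria by Cohen and Young (2016) and Liang and Young (2020).

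Other mortality assumptions have been studied for a fixed ruin level. Moore and Young (2006) computed optimal and nearly optimal rules under age-dependent mortality, and Young and Zhang (2016) allowed ambiguity about the hazard rate. We know of no earlier bound on how well one strategy can serve all ruin levels under a general lifetime distribution.

Let $\psi^\pi(s)$ be the probability that wealth falls below the level of depth $s$ before death under the strategy $\pi$. Let $\psi(s)=\inf_\pi\psi^\pi(s)$. We look for strategies such that

$$\psi^\pi(g(s))\le\psi(s)\tag{1.1}$$

for all $s$, or for all large $s$. The right side is optimized separately at each depth, while the left side uses a single strategy. The results above say that $g(s)=s$ is possible for a known exponential lifetime. With $r$ the riskless rate and $\theta$ the Sharpe ratio, define

$$\alpha=\frac{2\sqrt{2r+\theta^2}}{\sqrt{2r+\theta^2}+\theta}\in(1,2).\tag{1.2}$$

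We obtain four results, all for unconstrained investment and initial wealth below the safe level.

1. We construct a lifetime for which (1.1) with $g(s)=\gamma s$ fails at arbitrarily large depths, for every strategy and every $1\le\gamma<\alpha$. For this lifetime, the integral representation can give a finite answer when the true value is infinite (Theorem 2.2 and Corollary 2.3).
2. One explicit strategy satisfies (1.1) with $g(s)=\alpha s+\kappa s^{1/3}+C\ln(2+s)$ for every depth and every lifetime (Theorem 3.2). Thus, $\alpha$ is sharp, and knowing the mortality law does not improve the worst-case slope at large depths.
3. No strategy that serves all exponential lifetimes can lower $\kappa$ (Theorem 3.3).
4. Suppose $g(s)=\gamma s+\varepsilon$ is required at all depths, with $\varepsilon>0$ arbitrarily small. The best $\gamma$ is 2 for an unknown exponential lifetime (Theorem 3.6). For the worst known lifetime, we prove only that it lies in $[2,4]$ (Theorem 2.4).

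Several of our tools are borrowed. The construction in Theorem 3.2 uses the change of measure of Novikov (1981) for Brownian motion between moving boundaries, in the martingale form used by Harris and Roberts (2012). Cube-root corrections of this kind are familiar from branching random walks with absorption; see Jaffuel (2012). The factor 4 comes from the doubling method for online algorithms; see Chrobak and Kenyon-Mathieu (2006).

Section 2 treats a known lifetime distribution, and Section 3 treats an unknown one. Section 4 lists what remains open. The two longer proofs are in the appendices.

## 2. Known Lifetime Distribution

Section 2.1 describes the market and bounds the minimum probability of ruin. Section 2.2 proves the lower bound $\alpha$ for deep ruin levels. Section 2.3 includes the shallow levels.

### *2.1. Financial Market and Depth of Ruin*

The individual consumes at the rate $c>0$ and holds the amount $\pi_t$ in the risky asset. Her wealth follows

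$$dW_t=[rW_t+(\mu-r)\pi_t-c]\,dt+\sigma\pi_t\,dB_t,\qquad W_0=w<c/r,$$

in which $\mu>r>0$, $\sigma>0$, and $B$ is a standard Brownian motion with augmented filtration $(\mathcal F_t)$. A strategy is admissible if it is progressively measurable and $\int_0^t\pi_u^2\,du<\infty$ almost surely for all $t$. A *lifetime* is a positive, finite random variable $\tau_d$ that is independent of $B$. We write $\bar F(t)=\mathbf P(\tau_d>t)$.

Set

$$\theta=\frac{\mu-r}{\sigma},\qquad \delta=\frac{\theta^2}{2},\qquad b=\sqrt{2(r+\delta)},\qquad a=b-\theta .$$

We will often use the identities

$$2r=a(b+\theta),\qquad r+\frac{a^2}{2}=ab=r\alpha.\tag{2.1}$$

The normalized distance to the safe level $c/r$ is $Z_t=(c-rW_t)/(c-rw)$. It satisfies

$$dZ_t=rZ_t\,dt-v_t\,(dB_t+\theta\,dt),\qquad Z_0=1,\qquad v_t=\frac{r\sigma\pi_t}{c-rw}.\tag{2.2}$$

If $\pi\equiv0$, then $Z_t=e^{rt}$. Thus, the depth of a level $x\le w$ equals $\frac1r\ln\frac{c-rx}{c-rw}$, and the depth of minimum wealth up to time $t$ equals

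$$D_t=\frac1r\ln\max_{u\le t}Z_u .$$

For $s\ge0$, let $\tau_s=\inf\{t:Z_t>e^{rs}\}$, and define

$$\psi^\pi(s)=\mathbf P(D_{\tau_d}>s)=\mathbf P(\tau_s<\tau_d),\qquad \psi(s)=\inf_\pi\psi^\pi(s).$$

Setting $\pi=0$ once $Z$ reaches 0 cannot increase $D$. We may therefore assume $Z\ge0$ when convenient.

For an exponential lifetime with hazard rate $\lambda$, Young (2004) showed that

$$\psi(s)=e^{-rps},\qquad rp=\tfrac12\Big[r+\lambda+\delta+\sqrt{(r+\lambda+\delta)^2-4r\lambda}\Big]\le r+\lambda+\delta,\tag{2.3}$$

and that $v=\theta Z/(p-1)$ is optimal. Her definition of ruin uses a weak inequality, which makes no difference because (2.3) is continuous in $s$.

Let $H_t=\exp(-\theta B_t-\delta t)$ and $K_t=e^{-rt}H_t$. On each $\mathcal F_T$, define $d\mathbf Q=H_T\,d\mathbf P$. Then $e^{-rt}Z_t$ is a $\mathbf Q$-local martingale, and a local martingale that is bounded above is a submartingale. Hence, for all $s\ge0$ and $T>0$,

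$$\mathbf E[K_\tau Z_\tau]=\mathbf E^{\mathbf Q}[e^{-r\tau}Z_\tau]\ge1,\qquad \tau=\tau_s\wedge T.\tag{2.4}$$

Let $p_0=1+\delta/r$, and let $\pi^\infty$ denote the strategy $v=2rZ/\theta$. It corresponds to $\lambda=0$; compare Browne (1997). Under $\pi^\infty$, the process $Z^{p_0}$ is an exponential martingale that tends to 0. Therefore,

$$\mathbf P(D_\infty>s)=e^{-(r+\delta)s}\quad\text{under }\pi^\infty.\tag{2.5}$$

**Lemma 2.1.** *For every lifetime and $0\le t\le s$,*

$$\mathbf E\big[(e^{-rs}-e^{-r\tau_d})_+^{p_0}\big]\le\psi(s)\le\bar F(t)\,e^{-(r+\delta)(s-t)}.$$

*Proof.* For the upper bound, invest only in the riskless asset until time $t$, switch to $\pi^\infty$, and apply (2.5).

For the lower bound, fix a strategy and $T>s$, and let $\tau=\tau_s\wedge T$. We have $Z_\tau\le e^{rs}$, and $\tau=T$ on $\{D_T\le s\}$. Thus, (2.4) gives

$$e^{-rs}-e^{-rT}\le\mathbf E\big[K_\tau\mathbf 1_{\{D_T>s\}}\big].\tag{2.6}$$

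The exponent conjugate to $p_0$ is $1+r/\delta$, and $K^{1+r/\delta}$ is a martingale with mean 1. By Hölder's inequality, the right side of (2.6) is at most $\mathbf P(D_T>s)^{1/p_0}$. Raise to the power $p_0$, and integrate over the law of $\tau_d$. $\square$

### *2.2. Deep Ruin Levels*

We use a lifetime in which long periods without mortality alternate with short periods that almost nobody survives. The distant ruin levels then call for caution until the next lethal period, while the nearer levels call for the strategy $\pi^\infty$. Specifically, let $T_k=k!$, and let the hazard rate be

$$\lambda(t)=\sum_{k\ge2}T_k^2\,\mathbf 1_{[T_k,\,T_k+1)}(t).\tag{2.7}$$

This lifetime is unbounded, so $\psi>0$ by Lemma 2.1.

**Theorem 2.2.** *For the lifetime (2.7), every $1\le\gamma<\alpha$, and every admissible $\pi$,*

$$\limsup_{j\to\infty,\ j\in\mathbf N}\ \frac1j\ln\frac{\psi^\pi(\gamma j)}{\psi(j)}\ \ge\ r+\delta-\Big(\sqrt\delta+\sqrt{r(\gamma-1)}\Big)^2>0 .$$

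*Proof.* Because $\psi^\pi$ is non-increasing, the case $\gamma=1$ follows by letting $\gamma\downarrow1$. Assume $\gamma>1$, and set $a_1=\sqrt{2r(\gamma-1)}$ and $b_1=a_1+\theta$. By (2.1), $0<a_1<a$. The asserted bound equals $(b^2-b_1^2)/2$, which is positive.

Suppose the bound fails. Then there are $C$ and $0<\varepsilon<(b^2-b_1^2)/2$ such that $\psi^\pi(\gamma j)\le Ce^{\varepsilon j}\psi(j)$ for all integers $j\ge0$.

Let $T=T_k$ and $S=T_{k-1}+1$, with $k\to\infty$. Then

$$S=o(T),\qquad \bar F(S)=\bar F(T),\qquad \bar F(T+1)=e^{-T^2}\bar F(T).$$

Also, $\psi^\pi(\gamma j)\ge\bar F(T)\,\mathbf P(D_T>\gamma j)$. Apply the upper bound of Lemma 2.1, first with $t=j=T+1$ and then with $t=S$, to obtain

$$\mathbf P\big(D_T>\gamma(T+1)\big)\le Ce^{\varepsilon(T+1)-T^2},\tag{2.8}$$

$$\mathbf P(D_T>\gamma s)\le e^{\varepsilon T+o(T)}e^{-b^2s/2},\qquad 0\le s\le T+1.\tag{2.9}$$

The term $o(T)$ is uniform in $s$. Indeed, (2.9) is trivial for $s<S$, and rounding $s$ down to an integer costs only a constant factor.

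Let $\bar D=D_T\wedge\gamma(T+1)$. Inequality (2.4) at depth $\gamma(T+1)$ gives

$$1\le e^{r\gamma(T+1)}\,\mathbf Q\big(D_T>\gamma(T+1)\big)+e^{-rT}\,\mathbf E\big[H_Te^{r\bar D}\big].\tag{2.10}$$

By the Cauchy–Schwarz inequality, $\mathbf Q(A)\le e^{\delta T}\mathbf P(A)^{1/2}$ for $A\in\mathcal F_T$. Thus, (2.8) shows that the first term tends to 0.

For the second term, let $q=b_1/a_1$. Then $q>b/a$, so $qr\gamma>b(b+\theta)/2>b^2/2$. By (2.9),

$$\mathbf E\,e^{qr\bar D}=1+qr\gamma\int_0^{T+1}e^{qr\gamma s}\,\mathbf P(D_T>\gamma s)\,ds\le e^{(qr\gamma-b^2/2+\varepsilon)T+o(T)}.$$

The exponent conjugate to $q$ is $b_1/\theta$, and $\|H_T\|_{b_1/\theta}=e^{\theta a_1T/2}$. By Hölder's inequality, the second term in (2.10) is at most $e^{\chi T+o(T)}$, in which

$$\chi=r(\gamma-1)+\frac{\theta a_1}{2}-\frac{a_1}{b_1}\Big(\frac{b^2}2-\varepsilon\Big)=\frac{a_1}{b_1}\Big(\frac{b_1^2-b^2}{2}+\varepsilon\Big)<0 .$$

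The right side of (2.10) therefore tends to 0, a contradiction. $\square$

The same conflict arises with a fixed age of death. Given $1\le\gamma<\alpha$ and $s_1$, let $\tau_d=T$ be a sufficiently large constant. Then no strategy has $\psi^\pi(\gamma s)\le\psi(s)$ for all $s\ge s_1$, because (2.8) and (2.9) would hold with $\varepsilon=0$.

In our notation, the representation of Bayraktar and Young (2009, equation (3.16); 2007, Corollary 2.6) says that, for an exponential lifetime,

$$\inf_\pi\mathbf E f(D_{\tau_d})=\int\psi\,df$$

for non-decreasing penalties $f$ with $f(0)=0$. For general lifetimes, this fails even up to a multiplicative constant.

**Corollary 2.3.** *For the lifetime (2.7), there is a non-decreasing $f$ with $f(0)=0$ and $\int\psi\,df<\infty$ such that $\mathbf Ef(D_{\tau_d}/\gamma)=\infty$ for every admissible strategy and every $1\le\gamma<\alpha$.*

*Proof.* Let $f(s)=\sum_{1\le j<s}1/(j^2\psi(j))$. Then $\int\psi\,df=\sum_jj^{-2}$, whereas

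$$\mathbf Ef(D_{\tau_d}/\gamma)=\sum_{j\ge1}\frac{\psi^\pi(\gamma j)}{j^2\psi(j)}.$$

The terms of this series are unbounded by Theorem 2.2. $\square$

### *2.3. All Ruin Levels*

Shallow levels force a larger slope, because the risk premium is of little help over a short lifetime.

**Theorem 2.4.** *(i) For every lifetime and every $\varepsilon>0$, some admissible strategy satisfies $\psi^\pi(4s+\varepsilon)\le\psi(s)$ for all $s\ge0$.*

*(ii) If $0<\gamma<2$, there are a constant lifetime and an $\varepsilon>0$ for which no admissible strategy satisfies $\psi^\pi(\gamma s+\varepsilon)\le\psi(s)$ for all $s\ge0$.*

*Proof.* (i) We first show that, for all $u,\eta>0$, some strategy has $\psi^\pi(u+\eta)\le\psi(u)$. If $\psi(u)=0$, then $\tau_d\le u$ almost surely by Lemma 2.1, and $\pi\equiv0$ works. Otherwise, choose $\pi$ with $\psi^\pi(u)\le e^{(r+\delta)\eta}\psi(u)$, and switch to $\pi^\infty$ at time $\tau_u$.

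For $k\ge0$, let $u_k=2^{k-1}\varepsilon$ and $d_k=u_k+2^{-k-2}\varepsilon$. Choose $\pi^{(k)}$, with $Z\ge0$, such that $\psi^{\pi^{(k)}}(d_k)\le\psi(u_k)$. Run these strategies in stages. In stage $k$, apply $\pi^{(k)}$ to the subsequent Brownian increments, scaled by the value of $Z$ at the start of the stage. End the stage at the time $\tau_{d_k}$ of $\pi^{(k)}$.

The maximal inequality for the non-negative $\mathbf Q$-supermartingale $e^{-rt}Z_t$ shows that stage $k$ ends by time $T$ with $\mathbf Q$-probability at most $e^{r(T-d_k)}$. Hence, the stages do not accumulate, and the resulting strategy $\pi$ is admissible.

Because $d_0+\dots+d_k<2u_k$, passing depth $2u_k$ before death requires stage $k$ to begin and to last less than $\tau_d$. By the strong Markov property of $B$, it follows that $\psi^\pi(2u_k)\le\psi(u_k)$. Given $s$, take the least $k$ with $u_k\ge s$. Then $2u_k\le4s+\varepsilon$ and $\psi(u_k)\le\psi(s)$.

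(ii) Let $\tau_d=T$ and $\varepsilon=T^2$. We have $\psi(T)=0$. For $0<s<T$, hold $v$ constant until $Z$ leaves $(e^{r(s-T)},e^{rs})$, and set $v=0$ afterward. An exit at the lower end rules out passing depth $s$ by time $T$. As $v\to\infty$, the scale function of $Z$ becomes linear on this interval. Hence,

$$\psi(s)\le\frac{e^{-rs}-e^{-rT}}{1-e^{-rT}}\le1-\frac sT .$$

A strategy with the stated property would therefore have $D_T\le\gamma T+T^2$ almost surely and $\mathbf ED_T\le\gamma T/2+T^2$. Because $\mathbf E|H_T-1|\to0$ as $T\to0$, it would have $\mathbf E^{\mathbf Q}D_T\le\gamma T/2+o(T)$. Then (2.4) gives

$$e^{rT}\le\mathbf E^{\mathbf Q}e^{rD_T}\le1+\frac{r\gamma T}2+o(T),$$

which is false for small $T$. $\square$

## 3. Unknown Lifetime Distribution

We now require one strategy to serve many lifetimes as well as many ruin levels. Section 3.1 reduces this requirement to two conditions that do not involve mortality. Section 3.2 finds the first two terms of the best $g$ for deep levels. Section 3.3 includes the shallow levels.

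### *3.1. Eliminating the Lifetime*

For depths $s,s'\ge0$, consider the conditions

$$D_s\le s'\ \text{ almost surely},\qquad \mathbf P(D_\infty>s')\le e^{-(r+\delta)s}.\tag{3.1}$$

The first asks the strategy to delay ruin at depth $s'$ as long as riskless investment delays ruin at depth $s$. The second asks it to avoid ruin forever as often as $\pi^\infty$ does at depth $s$.

**Lemma 3.1.** *A strategy satisfies $\psi^\pi(s')\le\psi(s)$ for every exponential lifetime if and only if (3.1) holds. If (3.1) holds and $s\ge s_0:=(\ln2)/r$, then $\psi^\pi(s')\le\psi(s-s_0)$ for every lifetime.*

*Proof.* If the inequality holds for every hazard rate $\lambda$, then Lemma 2.1 gives, for all $t$,

$$e^{-\lambda t}\,\mathbf P(D_t>s')\le\min\big(e^{-\lambda s},e^{-(r+\delta)s}\big).$$

Take $t<s$, let $\lambda\to\infty$, and then let $t\uparrow s$. This gives the first condition. Let $\lambda\to0$ and then $t\to\infty$ to get the second.

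Conversely, (3.1) implies $\psi^\pi(s')\le\bar F(s)e^{-(r+\delta)s}$ for every lifetime. For an exponential lifetime, this is at most $\psi(s)$ by (2.3). For a general lifetime, Lemma 2.1 gives

$$\psi(s-s_0)\ge\bar F(s)\,(2e^{-rs}-e^{-rs})^{p_0}=\bar F(s)e^{-(r+\delta)s}.\qquad\square$$

For a single depth $s$, a digital option of the kind used by Browne (1999) satisfies (3.1). Let $A=\{B_s\le-bs\}$. Replicate $Z_t=e^{rt}\mathbf Q(A\mid\mathcal F_t)/\mathbf Q(A)$ until time $s$, and hold only the riskless asset afterward. Outside $A$, wealth is then at the safe level. Gaussian tail estimates give

$$\mathbf P(A)\le e^{-b^2s/2},\qquad -\ln\mathbf Q(A)=a^2s/2+O(\ln s)\quad(s\to\infty).$$

Thus, (3.1) holds with

$$s'=s-\frac1r\ln\mathbf Q(A)=\alpha s+O(\ln s).\tag{3.2}$$

This strategy depends on $s$. We next determine the extra cost of serving all depths.

### *3.2. Deep Ruin Levels*

Define

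$$X_t=-B_t-bt,\qquad L_t=Z_te^{aB_t},\qquad \frac{d\mathbf P^*}{d\mathbf P}\Big|_{\mathcal F_t}=e^{bX_t+b^2t/2}.$$

On every finite horizon, $X$ is a Brownian motion under $\mathbf P^*$. From (2.1), (2.2), and Itô's formula,

$$Z_t=L_t\,e^{aX_t+abt},\qquad dL_t=e^{aB_t}(v_t-aZ_t)\,dX_t.\tag{3.3}$$

Thus, choosing a strategy amounts to choosing a stochastic integral $L$ with respect to $X$, with $L_0=1$. The choice $L\equiv1$ is Young's strategy for the hazard rate $r+\delta$. We modify it so that wealth reaches the safe level when $X$ leaves a band whose width grows like $t^{1/3}$.

Let $\omega=1.5707\ldots$ be the first positive zero of the cosine, and set

$$h=\min_{x>0}\Big[ax+\frac{3\theta\omega^2}{2bx^2}\Big]=\frac32\Big(\frac{3\omega^2a^2\theta}{b}\Big)^{1/3},\qquad \kappa=\frac hr.\tag{3.4}$$

Let $\ell=(3\theta\omega^2/(ab))^{1/3}$ be the minimizer. Put $n=3\omega^2/(2\ell^2)$ and $m=n/b$, so that $h=a\ell+\theta m$. Define

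$$\phi(t)=(1+t)^{1/3},\qquad Y_t=X_t-m,\qquad V_t=m+\frac{Y_t}{\phi(t)},\qquad \zeta=\inf\{t:|V_t|=\ell\}.$$

Our strategy is $\hat\pi_t=0$ for $t\ge\zeta$ and

$$\hat\pi_t=\frac1\sigma\Big[a+\frac{\phi'(t)}{\phi(t)}Y_t-\frac{\omega}{\ell\phi(t)}\tan\frac{\omega V_t}{\ell}\Big]\Big(\frac cr-W_t\Big),\qquad t<\zeta.\tag{3.5}$$

It involves neither a ruin level nor a mortality law. The next two theorems are proved in Appendices A and B, respectively.

**Theorem 3.2.** *The strategy $\hat\pi$ is admissible. There is a constant $C>0$, depending only on $r$ and $\theta$, such that for every lifetime and every $s\ge0$,*

$$\psi^{\hat\pi}(g(s))\le\psi(s),\qquad g(s)=\alpha s+\kappa s^{1/3}+C\ln(2+s).$$

**Theorem 3.3.** *Let $\kappa'<\kappa$. For every admissible strategy $\pi$, there are arbitrarily large $s$ such that*

$$\psi^\pi(\alpha s+\kappa's^{1/3})>\psi(s)$$

*for some exponential lifetime, whose hazard rate may depend on $s$.*

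By (3.2), the cube-root term is absent when the depth is fixed in advance. Thus, independence of the ruin level costs nothing when the constant hazard rate is known, but it costs $(\kappa+o(1))s^{1/3}$ in depth, beyond $\alpha s$, when that rate is unknown.

Theorem 3.2 also supplies a version of Bayraktar and Young's theorem for every lifetime. Set $g^{-1}=0$ on $[0,g(0)]$.

**Corollary 3.4.** *For every lifetime and every non-decreasing $f\ge0$,*

$$\mathbf E f\big(g^{-1}(D^{\hat\pi}_{\tau_d})\big)\le\inf_\pi\mathbf Ef(D^\pi_{\tau_d}).$$

*Proof.* By Theorem 3.2, $g^{-1}(D^{\hat\pi}_{\tau_d})$ is stochastically smaller than $D^\pi_{\tau_d}$ for every $\pi$. $\square$

**Example 3.5.** Take the market of Bayraktar and Young (2009, Example 2.4):

- $r=0.02$;
- $\mu=0.06$;
- $\sigma=0.20$.

Then $\alpha=4-2\sqrt2\approx1.17$ and $\kappa\approx24.7$, with depth measured in years. If $c=1$ and $w=25$, zero wealth has depth $50\ln2\approx34.7$. At that depth, the cube-root term is larger than the linear one. The sharpness in Theorems 3.2 and 3.3 is therefore an asymptotic statement, and it should not be read as a numerical approximation at such depths.

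### *3.3. All Ruin Levels*

For an unknown exponential lifetime, the best slope over all depths can be found exactly.

**Theorem 3.6.** *(i) For every $\varepsilon>0$, one admissible strategy satisfies $\psi^\pi(2s+\varepsilon)\le\psi(s)$ for all $s\ge0$ and all exponential lifetimes. It also satisfies $\psi^\pi(2s+2s_0+\varepsilon)\le\psi(s)$ for all $s\ge0$ and all lifetimes.*

*(ii) If $0<\gamma<2$ and $\varepsilon>0$ is sufficiently small, no admissible strategy satisfies $\psi^\pi(\gamma s+\varepsilon)\le\psi(s)$ for all $s\ge0$ and all exponential lifetimes.*

*Proof.* (i) Hold only the riskless asset for $\varepsilon$ units of time. Then follow $\pi^\infty$ until $D$ has increased by another $\varepsilon$, if it ever does, and repeat.

By time $t$, the riskless phases have added at most $t$ to the depth, and the risky phases have added no more than the riskless ones. Hence, $D_t\le2t$. By (2.5) and the strong Markov property, the total depth $G$ added in the risky phases is exponential with parameter $r+\delta$. Moreover, $D_\infty\le2G+\varepsilon$. Thus, (3.1) holds with $s'=2s+\varepsilon$, and Lemma 3.1 gives both assertions.

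(ii) Suppose such a strategy exists. Then (3.1) holds with $s=\sqrt\varepsilon$ and $s'=\gamma s+s^2$. Let $\xi=\mathbf P(D_\infty\le s'\mid\mathcal F_s)$. For $T>s$, the stopping time $\tau_{s'}\wedge T$ is at least $s$. Apply (2.6) at depth $s'$, followed by Hölder's inequality conditional on $\mathcal F_s$, to obtain

$$e^{-rs'}-e^{-rT}\le\mathbf E\big[K_s(1-\xi)^{1/p_0}\big]\le e^{-rs}\Big(1-\frac{\mathbf E^{\mathbf Q}\xi}{p_0}\Big).$$

Letting $T\to\infty$ yields $\mathbf E^{\mathbf Q}\xi\le(r+\delta)(s'-s)$.

On the other hand, $0\le\xi\le1$ and $\mathbf E\xi\ge1-e^{-(r+\delta)s}$. For fixed $\eta\in(0,1)$, as $s\to0$,

$$\mathbf E^{\mathbf Q}\xi\ge(1-\eta)\big[\mathbf E\xi-\mathbf P(H_s<1-\eta)\big]\ge(1-\eta)(r+\delta)s-o(s).$$

If $\eta<2-\gamma$, the two bounds are incompatible for small $s$. $\square$

## 4. Summary and Future Research

The existence of one optimal strategy for all penalties on lifetime minimum wealth does not extend to general lifetimes, even up to a constant factor in the ruin probabilities. It does extend once the depth of ruin is stretched. For deep levels, the worst-case stretch is exactly $\alpha$. A strategy that ignores mortality attains this slope, and among such strategies the best second-order term is $\kappa s^{1/3}$.

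We have not closed the gap between 2 and 4 in Theorem 2.4; we expect 2 to be correct. We also do not know the worst-case second-order term when the lifetime distribution is known. Finally, $\hat\pi$ can both borrow and sell short, so the corresponding constants under portfolio constraints remain to be found.

## Appendix A. Proof of Theorem 3.2

Throughout, $C$ denotes positive constants that depend only on $r$ and $\theta$.

*Step 1: The wealth process.* For $t\le\zeta$,

$$-(\ell+m)\phi(t)\le X_t\le(\ell-m)\phi(t)+m.\tag{A.1}$$

Let $\mathcal E$ be the stochastic exponential of $\int_0^{t\wedge\zeta}(\phi'/\phi)Y\,dX$. The integrand is bounded, so $\mathcal E$ is a $\mathbf P^*$-martingale. Itô's formula, applied to $\phi'Y^2/(2\phi)$, gives for $t\le\zeta$

$$\ln\mathcal E_t=\Big[\frac{\phi'Y^2}{2\phi}\Big]_0^t-\frac12\ln\phi(t)-\frac12\int_0^t\frac{\phi''}{\phi}Y^2\,du.$$

Here $|Y|\le(\ell+m)\phi$, the function $\phi\phi'$ is bounded, and $\phi|\phi''|$ is integrable. Hence,

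$$C^{-1}\le\mathcal E_t\,\phi(t)^{1/2}\le C,\qquad t\le\zeta.\tag{A.2}$$

Define

$$L_t=\mathcal E_t\,e^{n(\phi(t)-1)}\cos(\omega V_t/\ell)\quad(t\le\zeta),\qquad L_t=0\quad(t>\zeta).$$

We have $dV=[dX-(\phi'/\phi)Y\,dt]/\phi$ and $n\phi'=\omega^2/(2\ell^2\phi^2)$. It follows that the drift terms in $dL$ cancel and that, before $\zeta$,

$$dL=L\Big[\frac{\phi'}{\phi}Y-\frac{\omega}{\ell\phi}\tan\frac{\omega V}{\ell}\Big]dX.$$

The cosine in $L$ cancels the pole of the tangent, so this integrand is bounded on bounded time intervals. By (3.3), $L$ corresponds to the strategy (3.5), which is therefore admissible.

By (A.1), (A.2), and the identity $a(\ell-m)+n=h$, we have for $t<\zeta$

$$\ln Z_t\le abt+aX_t+n\phi(t)+C,\qquad\text{and hence}\qquad \ln Z_t\le abt+h\phi(t)+C.\tag{A.3}$$

*Step 2: The probability of staying in the band.* Under the measure $\mathcal E_t\,d\mathbf P^*$, the process $V$, up to time $\zeta$, is a Brownian motion run with the clock $\int_0^t\phi^{-2}\,du=3(\phi(t)-1)$. By the classical eigenfunction expansion, a Brownian motion started at 0 stays in $(-\ell,\ell)$ until time $u$ with probability at most $Ce^{-\omega^2u/(2\ell^2)}$. Together with (A.2), this gives

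$$\mathbf P^*(\zeta>t)\le C\phi(t)^{1/2}e^{-n\phi(t)}.\tag{A.4}$$

*Step 3: Verification of (3.1).* Let $s$ be large, and define $s'$ by

$$rs'=abs+h\phi(s)+\ln(2+s).$$

By (A.3), $D_s\le s'$. Write $\tau=\tau_{s'}$ and $T=s+s^{2/3}$, and note that $\phi(T)\le\phi(s)+1$. If $\tau$ is finite, then $s\le\tau<\zeta$. Hence,

$$\mathbf P(D_\infty>s')\le\mathbf P(\zeta>T)+\mathbf P(\tau\le T).$$

By (A.1) and the definition of $\mathbf P^*$,

$$\mathbf P(\zeta>T)\le\exp\big(-b^2T/2+b(\ell+m)\phi(T)\big)=o\big(e^{-b^2s/2}\big).$$

Let $q=b/(2a)$, and note that $q>1/2$. On $\{\tau\le T\}$, we have $\ln Z_\tau=rs'$. The first inequality in (A.3) and the lower bound in (A.1) then give

$$\begin{aligned}
bX_\tau+\frac{b^2\tau}2&=q(aX_\tau+ab\tau)+qaX_\tau\\
&\ge qrs'-q(n+a\ell+am)\phi(s)-C\\
&=\frac{b^2s}{2}+q\ln(2+s)-n\phi(s)-C.
\end{aligned}$$

The last line uses $q(n+a\ell+am)=q(h+2am)=qh+n$. Change measure at time $\tau$, and apply (A.4), to obtain

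$$\mathbf P(\tau\le T)\le C(2+s)^{-q}e^{-b^2s/2+n\phi(s)}\,\mathbf P^*(\zeta>s)\le C(2+s)^{1/6-q}e^{-b^2s/2}.$$

This is also $o(e^{-b^2s/2})$. Thus, (3.1) holds for all $s\ge s_1$, in which $s_1$ depends only on $r$ and $\theta$.

Apply Lemma 3.1 with $s+s_0$ in place of $s$. This proves the theorem for $s\ge s_1$. For $s<s_1$, use $\psi(s)\ge\psi(s_1)$, and enlarge the constant in $g$. $\square$

## Appendix B. Proof of Theorem 3.3

We may assume $\kappa'>0$. Put $h_0=r\kappa'<h$ and $g_0(s)=\alpha s+\kappa's^{1/3}$. Suppose the theorem fails. By Lemma 3.1, there are a strategy and an $s_1\ge1$ such that

$$D_s\le g_0(s)\ \text{ almost surely},\qquad\mathbf P(D_\infty>g_0(s))\le e^{-b^2s/2},\qquad s\ge s_1.\tag{B.1}$$

We may assume that $Z$ is absorbed at 0.

Choose $h_0<h_1<h_2<h$, and then choose $\beta\in(0,\omega)$ with $(\beta/\omega)^{2/3}h>h_2$. Substituting $R=ax$ and comparing with (3.4) shows that

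$$\varepsilon:=\inf_{R>0}\Big[\frac{\beta^2a^2}{2R^2}-\frac{b(h_2-R)}{3\theta}\Big]=\frac b{3\theta}\Big[\Big(\frac\beta\omega\Big)^{2/3}h-h_2\Big]>0.\tag{B.2}$$

Below, $T_0\ge s_1$ is a large integer and $T>T_0$. The constants $C$ depend on neither $T_0$ nor $T$.

*Step 1: A change of measure.* By (B.1), $Z$ is bounded on bounded time intervals. Hence,

$$\Lambda_t=K_tZ_t=L_t\,e^{bX_t+b^2t/2}$$

is a non-negative martingale with mean 1. Define $d\tilde{\mathbf P}=\Lambda_T\,d\mathbf P=L_T\,d\mathbf P^*$ on $\mathcal F_T$.

Under $\tilde{\mathbf P}$, the process $L$ is positive on $[0,T]$. Put $N=\ln L$ and $k=v/Z-a$. By (3.3) and Girsanov's theorem for absolutely continuous measures, there is a $\tilde{\mathbf P}$-Brownian motion $\tilde B$ such that

$$dX=d\tilde B+k\,dt,\qquad dN=k\,d\tilde B+\tfrac12k^2\,dt.\tag{B.3}$$

Also,

$$\tilde{\mathbf E}[N_{T_0}^-]\le\tilde{\mathbf E}[1/L_{T_0}]\le1.\tag{B.4}$$

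*Step 2: The two conditions confine $X$ to a band.* Let $U=X+N/b$ and $q=b/(2a)$. Direct substitution gives

$$aU_t+\frac\theta bN_t=\ln Z_t-abt,\qquad -aU_t+\frac\theta bN_t=\frac1q\ln\frac{Z_t^q}{\Lambda_t}.\tag{B.5}$$

By (B.1) and continuity, the first expression is at most $h_0t^{1/3}$ for all $t\in[s_1,T]$. To control the second, let

$$S=\inf\big\{t\ge T_0:Z_t^q\ge\Lambda_t\,e^{qh_1t^{1/3}}\big\}.$$

Because $qrg_0(s)=b^2s/2+qh_0s^{1/3}$, the two parts of (B.1) give, for $t\ge s_1$,

$$\mathbf E\,e^{qrD_t}\le C+qr\int_{s_1}^tg_0'(s)\,e^{qh_0s^{1/3}}\,ds\le Ct\,e^{qh_0t^{1/3}}.$$

Split the event $\{S\le T\}$ according to the integer part of $S$. Then

$$\tilde{\mathbf P}(S\le T)=\mathbf E[\Lambda_S\mathbf 1_{\{S\le T\}}]\le\sum_{j\ge T_0}e^{-qh_1j^{1/3}}\,\mathbf E\,e^{qrD_{j+1}}\le C\sum_{j\ge T_0}j\,e^{-q(h_1-h_0)j^{1/3}}.$$

For $T_0$ large, it follows that

$$\tilde{\mathbf P}(S>T)\ge\tfrac12\quad\text{for every }T>T_0.\tag{B.6}$$

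On $\{S>T_0\}$, equation (B.5) yields

$$a|U_t|+\frac\theta bN_t\le h_1t^{1/3},\qquad T_0\le t\le S\wedge T.\tag{B.7}$$

*Step 3: Confinement forces $N$ to grow.* We work on the event and time interval in (B.7). Define

$$\rho_t=h_2t^{1/3}-\frac\theta bN_t,\qquad J(u,\rho)=-\ln\cos\frac{\beta au}{\rho},\qquad\Gamma_t=N_t+J(U_t,\rho_t).$$

By (B.7), $\rho_t\ge a|U_t|+(h_2-h_1)t^{1/3}$.

Because $\beta<\omega$, the function $J$ is non-negative, bounded, and smooth on the cone $\{a|u|\le\rho,\ \rho>0\}$. It is homogeneous of degree zero. Along our process, its first derivatives are therefore $O(t^{-1/3})$, and its second derivatives are $O(t^{-2/3})$. Moreover,

$$J_{uu}=J_u^2+\frac{\beta^2a^2}{\rho^2}.$$

From (B.3),

$$dU=\Big(1+\frac kb\Big)d\tilde B+\Big(k+\frac{k^2}{2b}\Big)dt,\qquad d\rho=-\frac{\theta k}b\,d\tilde B+\Big(\frac{h_2}{3t^{2/3}}-\frac{\theta k^2}{2b}\Big)dt.$$

By Itô's formula, the drift of $\Gamma$ equals

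$$\tfrac12k^2+kJ_u+\tfrac12J_{uu}+e_t=\tfrac12(k+J_u)^2+\frac{\beta^2a^2}{2\rho^2}+e_t,$$

in which $e_t$ collects the remaining terms and satisfies

$$|e_t|\le C\big(t^{-1/3}k^2+t^{-2/3}|k|+t^{-1}\big).$$

Now $2t^{-2/3}|k|\le t^{-1/3}k^2+t^{-1}$ and $k^2\le2(k+J_u)^2+Ct^{-2/3}$. Hence,

$$|e_t|\le Ct^{-1/3}(k+J_u)^2+C/t.$$

For $T_0$ large, the drift of $\Gamma$ is thus at least $\beta^2a^2/(2\rho^2)-C/t$, whatever the value of $k$.

Put $R_t=t^{-1/3}\rho_t$, so that $t^{-1/3}N_t=b(h_2-R_t)/\theta$. By (B.2), after enlarging $T_0$ once more, the drift of $t^{-1/3}\Gamma_t$ is at least

$$\frac1t\Big[\frac{\beta^2a^2}{2R_t^2}-\frac{b(h_2-R_t)}{3\theta}-Ct^{-1/3}\Big]\ge\frac{\varepsilon}{2t}.$$

*Step 4: The contradiction.* Fix such a $T_0$, and consider

$$\mathbf 1_{\{S>T_0\}}\Big[t^{-1/3}\Gamma_t-\frac\varepsilon2\ln\frac t{T_0}\Big],\qquad T_0\le t\le T,$$

stopped at $S$. By Step 3, this is a local submartingale under $\tilde{\mathbf P}$. It is bounded above, because $t^{-1/3}\Gamma_t\le C$ by (B.7). By (B.4) and $J\ge0$, its initial value is integrable, with expectation at least $-1$. It is therefore a submartingale. Taking expectations at time $T$ and using (B.6) gives

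$$-1\le C-\frac\varepsilon4\ln\frac T{T_0}.$$

This is false for large $T$. $\square$
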